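\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage{thmtools,thm-restate}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inflow}{in}
\DeclareMathOperator{\outflow}{out}

\title{\bfseries Tight Bounds for Locally Optimal Load Balancing:\\ Fractional Loads, and Discrete Loads at Bounded Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.}
In \emph{locally optimal load balancing}, the nodes of a graph of maximum degree $\Delta$ start with at most $L$ units of load each, and they must redistribute it until no two neighbours are more than one unit apart. Feuilloley, Hirvonen, and Suomela (2015) proved that in the LOCAL model this takes $\Omega(L)$ rounds, and that $O(L^3\log\Delta)$ rounds suffice for fractional loads and $O(L^3\Delta^L)$ rounds for discrete loads.

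We prove that for $L\ge2$ and $\Delta\ge3$ the round complexity of the \emph{fractional} problem is
\[
    \Theta\biggl(\frac{L^2\log\Delta}{\log(L\log\Delta)}\biggr).
\]
For the \emph{discrete} problem we prove the same lower bound, and the same upper bound up to an additive term $\Delta^{O(\Delta)}$. Hence for every fixed $\Delta\ge3$ both problems have complexity $\Theta(L^2/\log L)$. The algorithms are deterministic, and the lower bound also holds for randomised algorithms.

\section{Introduction}

This paper determines how the distributed time complexity of locally optimal load balancing depends on the maximum load. For fractional loads it also determines the dependence on the maximum degree.

\subsection{Locally optimal load balancing}

The problem is due to Feuilloley, Hirvonen, and Suomela~\cite{FHS}. An instance consists of a graph $G=(V,E)$ of maximum degree at most $\Delta$, together with loads $x\colon V\to\{0,1,\dotsc,L\}$. A solution consists of a flow $f$ on the edges, with $f(u,v)=-f(v,u)$, and new loads $y\colon V\to[0,L]$ that satisfy
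\begin{align}
    y(v)&=x(v)+\sum_{u\colon\{u,v\}\in E}f(u,v) &&\text{for all } v\in V, \label{eq:preserve}\\
    |y(u)-y(v)|&\le1 &&\text{for all } \{u,v\}\in E. \label{eq:happy}
\end{align}
In the \emph{fractional} problem these values are real numbers, and in the \emph{discrete} problem they are integers.

\subsection{Local algorithms}

We use the LOCAL model. The nodes have unique identifiers, know $L$ and $\Delta$, and exchange messages of any size with their neighbours in synchronous rounds. In the end each node announces its new load and the flow on its edges. We measure time as a function of $L$ and $\Delta$, in the worst case over finite graphs of all sizes.

On paths and cycles the complexity is $\Theta(L)$~\cite{FHS}. In every graph there is a solution in which no load travels more than $L$ hops, so one might hope for linear time in all bounded-degree graphs. However, already for $\Delta=3$ the upper bounds of~\cite{FHS} are cubic in $L$ for fractional loads and exponential in $L$ for discrete loads.

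\subsection{Contributions}

Throughout, $L\ge2$ and $\Delta\ge3$, logarithms are binary, and hidden constants are absolute unless $\Delta$ is declared fixed. We write
\[
    \psi(t)=\frac{t}{\log t},\qquad
    \tau(L,\Delta)=L\cdot\psi(L\log\Delta)=\frac{L^2\log\Delta}{\log(L\log\Delta)}.
\]
Our first result rules out linear time as soon as nodes of degree $3$ are present:

\begin{restatable}{theorem}{thmlower}\label{thm:lower}
    For $L\ge2$ and $\Delta\ge3$, both fractional and discrete load balancing take $\Omega(\tau(L,\Delta))$ rounds. This also holds for randomised algorithms that succeed with probability at least $19/20$.
\end{restatable}

For fractional loads we match this bound in both parameters:

\begin{restatable}{theorem}{thmfrac}\label{thm:frac}
    For $L\ge2$ and $\Delta\ge3$, there is a deterministic algorithm for fractional load balancing that runs in $O(\tau(L,\Delta))$ rounds.
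\end{restatable}

\begin{corollary}
    For $L\ge2$ and $\Delta\ge3$, fractional load balancing has complexity $\Theta(\tau(L,\Delta))$.
\end{corollary}

Next, indivisible loads cost only an additive term that is bounded independently of $L$:

\begin{restatable}{theorem}{thmdisc}\label{thm:disc}
    For $L\ge2$ and $\Delta\ge3$, there is a deterministic algorithm for discrete load balancing that runs in $O(\tau(L,\Delta))+\Delta^{O(\min\{L,\Delta\})}$ rounds.
\end{restatable}

Since $\tau(L,\Delta)\ge L$, the additive term is negligible when the degree is small:

\begin{corollary}
    There is a constant $\varepsilon>0$ such that discrete load balancing has complexity $\Theta(\tau(L,\Delta))$ whenever $\Delta\ge3$ and $\Delta\log\Delta\le\varepsilon\log L$. In particular, for every fixed $\Delta\ge3$ both versions of the problem have complexity $\Theta(L^2/\log L)$.
\end{corollary}

We do not determine the complexity of the discrete problem for large $\Delta$. The bound of Theorem~\ref{thm:disc} is not polynomial in $\Delta$, so it is not the $\poly(L,\Delta)$ bound asked for in~\cite{FHS}.

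\subsection{Where the bound comes from}

Informally, load balancing is as hard as one almost-maximal fractional matching between heavy and light nodes at distance $\Theta(L)$. The virtual graph of such pairs has degree $D=\Delta^{\Theta(L)}$. The matching problem takes $\Theta(\log D/\log\log D)$ virtual rounds, and each virtual round takes $\Theta(L)$ real rounds. The product is $\Theta(\tau(L,\Delta))$.

For the lower bound, we stretch a hard graph of degree $D$ into a graph of degree $\Delta$. For the upper bounds, we show that one matching reduces the roughness of the load by a constant factor. Later matchings can work at geometrically decreasing distances, so the first one dominates the running time.

\section{Related work}

\paragraph{Locally optimal load balancing.}

The closest work is~\cite{FHS}. It gives the lower bound $\Omega(L)$ and, for general graphs, the upper bounds $O(L^3\log\Delta)$ for fractional loads and $O(L^3\Delta^L)$ for discrete loads. We know of no published improvement on these three bounds. The general algorithms of~\cite{FHS} treat the $\Theta(L)$ load levels one at a time, and for each level they compute a matching in a virtual graph, using~\cite{KVY} or~\cite{HKP}. We take from that paper the idea of moving load over long distances by such matchings.

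\paragraph{Other balancing problems.}

Brandt et al.~\cite{BKRSU} study token dropping and stable orientations. There an edge can be used only once, whereas in our problem an edge may have to carry an amount that is exponential in $L$~\cite{FHS}. Balliu et al.~\cite{potential} solve a general class of locally optimal problems in bounded-degree graphs, in time polylogarithmic in the number of nodes. The running times of the approximation algorithms in~\cite{ABL,BGW}, which assign clients to adjacent servers, also depend on the size of the network.

\paragraph{Vertex covers and matchings.}

Kuhn, Moscibroda, and Wattenhofer~\cite{KMW} proved that a constant-factor approximation of vertex cover takes $\Omega(\log D/\log\log D)$ rounds in graphs of degree $D$. Coupette and Lenzen~\cite{CL} simplified the proof. Lemma~\ref{lem:kmw} below is a version of the cluster tree construction of these papers, and we claim no novelty for it.

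Bar-Yehuda, Censor-Hillel, and Schwartzman~\cite{BCS} gave the matching upper bound. The procedure in Section~\ref{ssec:frac} is a one-sided variant of their algorithm, and its analysis is theirs. Our change is to send offers along weighted paths, which is what later allows us to round the flow. Raising the values of a fractional matching geometrically, as in Lemma~\ref{lem:separate}, is also a standard technique in this area.

\paragraph{Rounding continuous processes.}

Rounding the cumulative flow of a continuous process is a known way to obtain a discrete process; see Akbari, Berenbrink, and Sauerwald~\cite{ABS}. The known difficulty is that a node may be asked to send tokens that it does not have. Much of Section~\ref{ssec:disc} serves to keep the rounded loads in $[0,L]$ for all inputs.

\section{Negative results}

We prove Theorem~\ref{thm:lower} in two steps. We first recall a family of hard graphs of large degree, and then we trade degree for distance.

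\subsection{Cluster graphs}

The following lemma is essentially from~\cite{KMW,CL}. We include a proof of the exact form that we need. Let $D_k=2(10k+10)^{k+1}$.

\begin{lemma}\label{lem:kmw}
    For every $k\ge1$ there is a finite bipartite graph $H$ of maximum degree at most $D_k$ and girth greater than $2k+1$, with node sets $A$ and $B$ such that:
    \begin{enumerate}[label=(\alph*),noitemsep]
        \item $A$ and $B$ lie on opposite sides of the bipartition, and some edge joins them;
        \item $|V(H)\setminus A|\le|A|/9$;
        \item the radius-$k$ neighbourhoods of all nodes of $A\cup B$ are isomorphic as rooted trees.
    \end{enumerate}
\end{lemma}

\begin{proof}
\emph{Construction.}
Let $\beta=10(k+1)$. A \emph{word} is a string of length at most $k+1$ over $\{0,\dotsc,k\}$ in which no letter $i$ is immediately followed by $i+1$. For every word $s$ take a \emph{cluster} $C_s$ of $\beta^{2k+2-|s|}$ nodes. For every word $si$ with last letter $i$, join $C_s$ to $C_{si}$ by disjoint complete bipartite graphs, so that each node of $C_s$ has $\beta^i$ neighbours in $C_{si}$ and each node of $C_{si}$ has $\beta^{i+1}$ neighbours in $C_s$.

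Let $A$ be the cluster of the empty word and $B$ the cluster of the word $0$. The parity of $|s|$ gives a bipartition that satisfies~(a). All degrees are at most $\sum_{j=0}^{k+1}\beta^j\le D_k$. The clusters with $|s|=\ell$ contain at most $(k+1)^\ell\beta^{-\ell}|A|=10^{-\ell}|A|$ nodes in total, which gives~(b).

To raise the girth we use a standard lift. Replace the current graph $(V',E')$ by the graph on $V'\times\mathbb Z_2^{E'}$ in which each edge $e=\{u,v\}$ joins $(u,\xi)$ to $(v,\xi+\mathbf 1_e)$ for all $\xi$. Put $(u,\xi)$ in the cluster of $u$. This preserves the relative sizes of the clusters and the numbers of neighbours between them. A cycle in the lift projects to a closed non-backtracking walk that uses every edge an even number of times. The edges of this walk contain a cycle, so the girth at least doubles. We repeat until it exceeds $2k+1$.

\emph{Colour refinement.}
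Let $u\sim_0v$ for all nodes $u,v$. For $t\ge1$, let $u\sim_tv$ if there is a bijection from the neighbours of $u$ to the neighbours of $v$ that maps each node to a $\sim_{t-1}$-equivalent node. These are equivalence relations, and $\sim_t$ refines $\sim_{t-1}$.

For $0\le t\le k$, call a word $i_1\dotsm i_\ell$ \emph{$t$-plain} if $i_{\ell-j}\le k-t+j$ for all $0\le j<\ell$. Every word is $0$-plain. For $t\ge1$, a $t$-plain word is also $(t-1)$-plain, and a word $si$ is $t$-plain if and only if $i\le k-t$ and $s$ is $(t-1)$-plain. We prove the following by induction on~$t$:
\begin{quote}
    If $s$ and $s'$ are $t$-plain, and $w$ is a possibly empty string such that $sw$ and $s'w$ are words of length at most $k+1-t$, then $u\sim_tv$ for all $u\in C_{sw}$ and $v\in C_{s'w}$.
\end{quote}
The case $t=0$ is trivial, so let $t\ge1$. Both words have length at most $k$, and the words of their adjacent clusters satisfy the length condition for $t-1$.

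Suppose that $w$ is nonempty, say $w=w'i$. Then $u$ has $\beta^{i+1}$ neighbours in $C_{sw'}$, it has $\beta^j$ neighbours in $C_{swj}$ for every letter $j\ne i+1$, and it has no others. The same holds for $v$, with $s'$ in place of $s$. The induction hypothesis applies to each pair of corresponding clusters, so $u\sim_tv$.

Suppose that $w$ is empty. For a letter $j$, let $s[j]$ be $s$ without its last letter if that letter is $j-1$, and let $s[j]=sj$ otherwise. The last letter of $s$, if any, is at most $k-t\le k-1$. Hence the neighbours of $u$ consist of exactly $\beta^j$ nodes of $C_{s[j]}$ for each $j=0,\dotsc,k$, and likewise for $v$ and $s'$. If $s[j]=sj$ and $s'[j]=s'j$, the induction hypothesis applies with the suffix $j$. Otherwise $j\le k-t+1$. Then $s[j]$ and $s'[j]$ are both $(t-1)$-plain, and the hypothesis applies to them with the empty suffix. Again $u\sim_tv$.

The empty word and the word $0$ are $k$-plain, so all nodes of $A\cup B$ are $\sim_k$-equivalent.

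\emph{Neighbourhoods.}
For adjacent nodes $u,u'$, let $T_t(u,u')$ be the rooted tree of non-backtracking walks of length at most $t$ from $u$ whose first step is not to $u'$. We claim that $u\sim_tv$ and $u'\sim_tv'$ imply $T_t(u,u')\cong T_t(v,v')$. This is trivial for $t=0$. For $t\ge1$ we have $u'\sim_{t-1}v'$, so the bijection that witnesses $u\sim_tv$ can be chosen to map $u'$ to $v'$. For every other matched pair $a,b$ we get $T_{t-1}(a,u)\cong T_{t-1}(b,v)$ by induction, and the claim follows.

Now let $u,v\in A\cup B$. The claim gives $T_{k-1}(a,u)\cong T_{k-1}(b,v)$ for all matched neighbours $a,b$. Thus $u$ and $v$ have isomorphic trees of non-backtracking walks of length at most $k$. By the girth bound, these trees are their radius-$k$ neighbourhoods.
\end{proof}

\subsection{Load balancing in graphs of degree at least three}

\thmlower*

\begin{proof}
Discrete solutions are also fractional solutions, so we consider the fractional problem. Let $h=\lfloor(L-2)/16\rfloor$. Then $8h+1\le L/2$ and $2h+1\ge L/17$.

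\emph{Gadgets.}
If $h\ge1$, a \emph{gadget} is a complete $(\Delta-1)$-ary tree of depth $h$, with a path of $h$ further edges attached to each leaf. The far ends of these paths are its $D=(\Delta-1)^h$ \emph{terminals}. A gadget has diameter at most $4h$, and distinct terminals are more than $2h$ apart. If $h=0$, a gadget is a single node, and we set $D=\Delta$. In both cases $\log D=\Theta(L\log\Delta)$.

Only finitely many pairs $(L,\Delta)$ have $D<D_1$. For them it suffices to show that zero rounds are not enough, and this is seen on a single edge with the inputs $(0,0)$, $(L,L)$, and $(0,L)$. For all other pairs, let $k$ be the largest integer with $D_k\le D$. From $D<D_{k+1}$ we get
\[
    k=\Omega(\log D/\log\log D)=\Omega(\psi(L\log\Delta)).
\]
We show that at least $k(2h+1)=\Omega(\tau(L,\Delta))$ rounds are needed.

\emph{Instances.}
Take $H$, $A$, and $B$ from Lemma~\ref{lem:kmw}. If $h=0$, let $G=H$. Otherwise, replace each node of $H$ by a gadget, and attach the edges of that node to distinct terminals, using a uniformly random injection chosen independently for each node. The resulting graph $G$ has maximum degree at most $\Delta$. Assign the identifiers and port numbers uniformly at random.

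We use two inputs. In each of them, the gadgets on one side of $H$ are \emph{full}, with load $L$ at every node, and those on the other side are \emph{empty}, with load $0$ at every node. The inputs differ in which side is full.

Suppose that an algorithm runs in $T<k(2h+1)$ rounds and fails with probability at most $p=1/20$ on every instance. By clipping its outputs, we may assume that they lie in $[0,L]$ even when it fails. For $v\in V(H)$, let $Y(v)$ be the average output in the gadget of $v$.

\emph{Indistinguishability.}
A simple path in $G$ that uses $k+1$ edges of $H$ has length at least $(k+1)+2hk>T+1$. Hence everything that the nodes in the gadget of $v$ can see comes from the radius-$k$ neighbourhood of $v$ in $H$. By Lemma~\ref{lem:kmw}(c), this is the same rooted tree for all $v\in A\cup B$. Full and empty gadgets alternate along the tree. An isomorphism between two such trees preserves the joint distribution of the attachments, identifiers, port numbers, and random bits. So there are numbers $\mu_0$ and $\mu_L$ such that, for both inputs and all $v\in A\cup B$, the expectation of $Y(v)$ is $\mu_0$ if the gadget of $v$ is empty and $\mu_L$ if it is full.

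\emph{Contradiction.}
All gadgets have the same size, and a correct solution preserves the total load. If the gadgets of $A$ are empty, Lemma~\ref{lem:kmw}(b) shows that a correct solution has $\sum_{v\in A}Y(v)\le L|A|/9$. If they are full, it has $\sum_{v\in A}(L-Y(v))\le L|A|/9$. Taking expectations, we get
\[
    \mu_0\le(1/9+p)L,\qquad L-\mu_L\le(1/9+p)L.
\]
Now take an edge of $H$ between $u\in A$ and $v\in B$. Any two nodes in these two gadgets are within distance $8h+1\le L/2$. By~\eqref{eq:happy}, a correct solution has $|Y(u)-Y(v)|\le L/2$. One of the gadgets is full and the other is empty, so
\[
    \mu_L-\mu_0\le(1/2+p)L.
\]
The three inequalities add up to $1\le13/18+3p$, which is false for $p=1/20$.
\end{proof}

\section{Positive results}

We turn to Theorems \ref{thm:frac} and \ref{thm:disc}. We may assume that $G$ is connected. In this section a \emph{path} is a simple directed path in $G$ with at least one edge, and $|P|$ is the number of its edges.

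Our algorithms proceed in \emph{steps}. A step chooses an amount $q(P)\ge0$ for every path $P$ of length at most some $r$, and moves this amount along $P$ from its first node to its last node. Each $q(P)$ will be determined by the current state within distance $O(r)$ of $P$, so a step takes $O(r)$ rounds. Let $F(u,v)\ge0$ be the total amount that has so far crossed the edge $\{u,v\}$ from $u$ to $v$. Then $f(u,v)=F(u,v)-F(v,u)$ and the current loads always satisfy~\eqref{eq:preserve}.

\subsection{Smoothness and targets}

\begin{definition}
    A function $y\colon V\to\mathbb R$ is \emph{$(c,g)$-smooth} if $y(u)-y(v)\le c\cdot\dist(u,v)+g$ for all nodes $u,v$. We call $c\ge0$ the \emph{slope} and $g\ge0$ the \emph{gap}.
\end{definition}

Every input is $(0,L)$-smooth. We will repeatedly shrink the gap, at the price of a small increase in the slope. The next lemma reduces this task to a condition on nearby pairs of nodes. The parameter $\sigma$ is needed only for the discrete problem.

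\begin{lemma}\label{lem:target}
    Let $y\colon V\to[0,L]$ be $(c,g)$-smooth, let $r\ge1$ be an integer, and let $0\le\sigma\le\min\{g,L\}/2$. Given these parameters, the nodes can compute in $O(r)$ rounds a \emph{target} $m\colon V\to[\sigma,L-\sigma]$ with the following properties:
    \begin{enumerate}[label=(\alph*)]
        \item $|y(v)-m(v)|\le g/2$ for all $v$.
        \item Let $g'\ge0$ and $y'=m+e$, where $|e(v)|\le g/2$ for all $v$, and $e(u)-e(v)\le g'$ whenever $\dist(u,v)\le r$. Then $y'$ is $(c+2g/r,\,g')$-smooth.
    \end{enumerate}
\end{lemma}

\begin{proof}
Let $c'=c+g/r$, and consider the classical Lipschitz envelope~\cite{McShane}
\[
    U(v)=\max_{u\in V}\bigl(y(u)-c'\dist(u,v)\bigr).
\]
By the triangle inequality, $U$ is $(c',0)$-smooth. The term with $u=v$ equals $y(v)$, and by the smoothness of $y$ the term of any $u$ is at most $y(v)+g-(g/r)\dist(u,v)$. Hence $y(v)\le U(v)\le y(v)+g$, and the maximum is attained within distance $r$ of $v$.

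Let $m(v)$ be the point of $[\sigma,L-\sigma]$ closest to $U(v)-g/2$. Then $m$ is also $(c',0)$-smooth. The value $U(v)-g/2$ lies in $[y(v)-g/2,\,y(v)+g/2]$. Clipping can only raise it to $\sigma\le y(v)+g/2$ or lower it to $L-\sigma\ge y(v)-g/2$. This proves~(a).

For (b), we have $y'(u)-y'(v)\le c'\dist(u,v)+e(u)-e(v)$. If $\dist(u,v)\le r$, then $e(u)-e(v)\le g'$. Otherwise $e(u)-e(v)\le g\le(g/r)\dist(u,v)$.
\end{proof}

\subsection{Fractional load balancing}\label{ssec:frac}

\thmfrac*

It is not necessary to reach the target. It is enough that, of any two nearby nodes on opposite sides of it, one gets halfway there.

\begin{definition}
    A vector $y'$ is an \emph{$r$-approach} from $y$ to $m$ if:
    \begin{enumerate}[label=(\roman*),noitemsep]
        \item every $y'(v)$ lies in the closed interval between $y(v)$ and $m(v)$;
        \item whenever $y(a)>m(a)$, $y(b)<m(b)$, and $\dist(a,b)\le r$, at least one $v\in\{a,b\}$ satisfies $|y'(v)-m(v)|\le|y(v)-m(v)|/2$.
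    \end{enumerate}
\end{definition}

\begin{lemma}\label{lem:approach}
    In the setting of Lemma~\ref{lem:target}, every $r$-approach $y'$ from $y$ to $m$ has values in $[0,L]$ and is $(c+2g/r,\,3g/4)$-smooth.
\end{lemma}

\begin{proof}
Let $e=y'-m$. By (i), $y'$ has values in $[0,L]$ and $|e|\le g/2$. Let $\dist(u,v)\le r$. If $e(u)\le0$ or $e(v)\ge0$, then $e(u)-e(v)\le g/2$. Otherwise $y(u)>m(u)$ and $y(v)<m(v)$, and (ii) gives $e(u)-e(v)\le g/2+g/4$. Now apply Lemma~\ref{lem:target}(b).
\end{proof}

\paragraph{Offers along weighted paths.}

Let $\lambda=\Delta^{-2}$, and give each path $P$ the \emph{weight} $\lambda^{|P|}$. For every node $v$,
\begin{equation}\label{eq:weight}
    \sum_{P\text{ starts at }v}\lambda^{|P|}=\sum_{P\text{ ends at }v}\lambda^{|P|}\le\sum_{j\ge1}\Delta^j\lambda^j\le1.
\end{equation}

The procedure $\textsc{Offer}(y,m,r,X)$ takes the current loads, a target, a radius, and a set $X$ of forbidden nodes. A node $a$ with $y(a)>m(a)$ at the start of the call is a \emph{source}, and $w(a)=y(a)-m(a)$ is its initial \emph{surplus}. A node $b$ with $y(b)<m(b)$ at the start is a \emph{sink}. A \emph{route} is a path of length at most $r$ from a source to a sink that contains no node of $X$.

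A sink is \emph{open} while its load is below its target, and a route is open while its last node is open. Let $d(a)$ be the total weight of the open routes that start at $a$. A source $a$ is \emph{active} if $d(a)>0$ and it has so far sent less than $w(a)/2$ in this call. The procedure repeats the following step:
\begin{enumerate}
    \item Every active source $a$ offers the amount $w(a)\lambda^{|P|}/(2d(a))$ on each open route $P$ that starts at $a$.
    \item Every open sink accepts all of its offers in full, if this does not take it above its target. Otherwise it accepts the same fraction of each offer, so that it reaches its target exactly.
    \item The accepted amounts are moved along their routes.
\end{enumerate}

\begin{lemma}\label{lem:offer}
    Let $r\ge32$. During $\textsc{Offer}(y,m,r,X)$, loads move only towards their targets and never cross them. After $O(\psi(r\log\Delta))$ steps, for every route, either its first node has sent at least half of its surplus or its last node has reached its target.
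\end{lemma}

\begin{proof}
An active source has sent less than $w(a)/2$ and offers exactly $w(a)/2$ in total, so it stays above its target. Sinks never exceed their targets, and the other loads do not change.

For the second claim we argue as in~\cite{BCS}. Let $K=\sqrt{r\log\Delta}>2$. Consider a step in which $a$ is active and $d(a)$ changes from $d$ to $d'\le d$.
\begin{itemize}
    \item Suppose that $d'\ge d/K$. The offers on the routes that remain open were accepted in full, so $a$ sends at least $w(a)/(2K)$. There are at most $\lceil K\rceil$ such steps.
    \item Suppose that $d'<d/K$. While $a$ is active we have $\lambda^r\le d(a)\le1$, by~\eqref{eq:weight}. So there are at most $1+2r\log\Delta/\log K$ such steps.
\end{itemize}
An inactive source stays inactive. Thus no source is active after $\lceil K\rceil+1+\lceil2r\log\Delta/\log K\rceil=O(\psi(r\log\Delta))$ steps, which proves the claim.
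\end{proof}

We always run the procedure for exactly this number of steps, so a call takes $O(r\,\psi(r\log\Delta))$ rounds. With $X=\emptyset$, the result is an $r$-approach from $y$ to $m$.

\paragraph{Algorithm for fractional load balancing.}

For $i\ge0$, define
\begin{equation}\label{eq:schedule}
    g_i=(3/4)^iL,\qquad r_i=\bigl\lceil64\,(6/7)^iL\bigr\rceil,\qquad c_i=\sum_{j<i}\frac{2g_j}{r_j}.
\end{equation}
Start with $y=x$. For $i=0,1,\dotsc$, as long as $g_i>1/2$, perform the following \emph{phase}:
\begin{enumerate}[noitemsep]
    \item Compute a target $m$ by Lemma~\ref{lem:target}, with parameters $c_i$, $g_i$, $r_i$, and $\sigma=0$.
    \item Run $\textsc{Offer}(y,m,r_i,\emptyset)$.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:frac}]
Every phase that is executed has $r_i\ge64(6/7)^iL\ge64g_i>32$. By induction and Lemmas \ref{lem:approach} and \ref{lem:offer}, the loads after $i$ phases lie in $[0,L]$ and are $(c_i,g_i)$-smooth. Moreover,
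\[
    c_i\le\frac1{32}\sum_{j\ge0}\Bigl(\frac78\Bigr)^j=\frac14.
\]
The final loads are therefore $(1/4,1/2)$-smooth, which implies~\eqref{eq:happy}.

The executed phases have $r_i\le128(6/7)^iL$, so their radii add up to $O(L)$. Since $r_i\le64L$ and $\psi$ is increasing on $[3,\infty)$, the number of rounds is
\[
    \sum_iO\bigl(r_i\,\psi(r_i\log\Delta)\bigr)=O\bigl(L\,\psi(64L\log\Delta)\bigr)=O(\tau(L,\Delta)).\qedhere
\]
\end{proof}

\subsection{Discrete load balancing}\label{ssec:disc}

\thmdisc*

The plan is to reduce the gap to $O(\Delta)$ with fractional transfers, to round the flow, and to remove the remaining gap with integral transfers. The fractional transfers are only simulated; the output consists of the rounded flow and the integral transfers.

Rounding changes each load by less than $\Delta$. This is harmless unless the load is close to $0$ or $L$, so we make sure that very little flow passes through such nodes. The algorithm has four stages. In the first three we assume that $L\ge4\Delta$; otherwise they are skipped.

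\paragraph{Low and high nodes.}

Call a node \emph{low} if its current load is less than $\Delta$, and \emph{high} if it is more than $L-\Delta$. Let $\inflow(v)=\sum_uF(u,v)$ and $\outflow(v)=\sum_uF(v,u)$. We often use the \emph{mirror symmetry} that replaces $y$ by $L-y$ and reverses all paths. It exchanges low with high, and $\inflow$ with $\outflow$.

\begin{definition}
    A step is \emph{safe} if it keeps all loads in $[0,L]$, creates no new low node and no new high node, and satisfies the following:
    \begin{itemize}[noitemsep]
        \item if $v$ is low after the step, then $\inflow(v)$ grows at least $\Delta+1$ times as much as $\outflow(v)$;
        \item if $v$ is high after the step, then $\outflow(v)$ grows at least $\Delta+1$ times as much as $\inflow(v)$.
    \end{itemize}
\end{definition}

The next lemma is the reason for the path weights.

\begin{lemma}\label{lem:absorb}
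    Consider a step and a node $v$ at which no path with $q(P)>0$ starts. Suppose that every path $P$ with $v$ as an inner node satisfies $q(P)\le\lambda^{|P|-|P'|}q(P')$, where $P'$ is the initial segment of $P$ that ends at $v$. Then in this step $\inflow(v)$ grows at least $\Delta+1$ times as much as $\outflow(v)$.
\end{lemma}

\begin{proof}
Let $\alpha$ be the total amount on paths that end at $v$, and let $\pi$ be the total amount on paths with $v$ as an inner node. A path has at most $(\Delta-1)^j$ continuations by $j$ edges, so
\[
    \pi\le\alpha\sum_{j\ge1}\Bigl(\frac{\Delta-1}{\Delta^2}\Bigr)^j=\alpha\,\frac{\Delta-1}{\Delta^2-\Delta+1}\le\frac\alpha\Delta.
\]
Now $\outflow(v)$ grows by $\pi$, and $\inflow(v)$ grows by $\alpha+\pi\ge(\Delta+1)\pi$.
\end{proof}

\paragraph{Stage 1: separating low nodes from high nodes.}

Let $R=64L$, $Q=L/(2\Delta)\ge2$, and $N=\lceil2R\log\Delta/\log Q\rceil$. A path is \emph{live} if it has length at most $R$ and leads from a node that is currently high to a node that is currently low. For $t=0,1,\dotsc,N$, step $t$ moves the amount $\Delta Q^t\lambda^{|P|}$ along every live path~$P$.

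\begin{lemma}\label{lem:separate}
    All steps of Stage 1 are safe. After the stage, no high node is within distance $R$ of a low node. The stage takes $O(\tau(L,\Delta))+\Delta^{O(1)}$ rounds.
\end{lemma}

\begin{proof}
Only low and high nodes change their loads. We show by induction that in each step a low node gains at most $Q\Delta=L/2$, and a high node loses at most $L/2$. Since $\Delta+L/2\le L-\Delta$, such a step keeps the loads in $[0,L]$ and creates no new low or high node, and hence no new live path.

In step $0$ a low node gains at most $\Delta$, by~\eqref{eq:weight}. Let $v$ be low at the start of step $t\ge1$. Then it gained less than $\Delta$ in step $t-1$. Every path that is live in step $t$ was live in step $t-1$, and its amount has grown by the factor $Q$. So $v$ gains less than $Q\Delta$. High nodes are symmetric.

Let $v$ be low at the start of a step. No live path starts at $v$. If a live path $P$ passes through $v$, then its initial segment $P'$ up to $v$ is live as well, and $q(P)=\lambda^{|P|-|P'|}q(P')$. So Lemma~\ref{lem:absorb} applies to $v$, and its mirror image applies to the high nodes. Hence all steps are safe.

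A path that is live at the end was also live in step $N$, where it carried at least $\Delta Q^N\lambda^R\ge\Delta$. But then its last node is no longer low. So no live path remains.

The stage takes $O(R(N+1))=O(L+L^2\log\Delta/\log Q)$ rounds. If $L\ge4\Delta^2$, then $Q\ge\sqrt L$ and $\log(L\log\Delta)\le2\log L$, so this is $O(\tau(L,\Delta))$. Otherwise it is $O(\Delta^4\log\Delta)$.
\end{proof}

\paragraph{Stage 2: smoothing with safe steps.}

After Stage 1 the loads are still $(0,L)$-smooth. We use the schedule~\eqref{eq:schedule} again. For $i=0,1,\dotsc$, as long as $g_i>2\Delta$, perform the following phase:
\begin{enumerate}
    \item Compute a target $m$ by Lemma~\ref{lem:target}, with parameters $c_i$, $g_i$, $r_i$, and $\sigma=\Delta$.
    \item Run $\textsc{Offer}(y,m,r_i,X)$, where $X$ is the current set of high nodes.
    \item Run the mirror image of this call on the updated loads. That is, let $X'$ be the current set of low nodes, run $\textsc{Offer}(L-y,L-m,r_i,X')$, and apply each of its transfers to $y$ in the opposite direction.
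\end{enumerate}

\begin{lemma}\label{lem:safe}
    All steps of Stage 2 are safe. After the stage, the loads are $(1/4,2\Delta)$-smooth. The stage takes $O(\tau(L,\Delta))$ rounds.
\end{lemma}

\begin{proof}
Loads move only towards targets in $[\Delta,L-\Delta]$ and do not cross them. So they stay in $[0,L]$, and no new low or high node appears. In particular, low nodes and high nodes remain more than $R\ge r_i$ apart.

Consider a step of the first call of a phase. No route contains a high node, so neither $\inflow$ nor $\outflow$ grows at a high node. Let $v$ be low after the step. Its load is less than $\Delta\le m(v)$, so $v$ is a sink that is still open, and it has accepted all of its offers in full. No route starts at $v$. If a route $P$ with $q(P)>0$ passes through $v$, then its initial segment $P'$ up to $v$ is an open route from the same active source. The offer on $P'$ equals $q(P')$, so the offer on $P$ equals $\lambda^{|P|-|P'|}q(P')$, and $q(P)$ is at most this offer. By Lemma~\ref{lem:absorb}, the step is safe. The steps of the second call are safe by symmetry.

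Next we show that the two calls together produce an $r_i$-approach. Condition~(i) is clear. For~(ii), let $a$ be above its target and $b$ below its target at the start of the phase, and let $P$ be a path from $a$ to $b$ with $|P|\le r_i$. There are two cases:
\begin{itemize}
    \item $P$ contains no high node at the start of the phase. Then $P$ is a route of the first call.
    \item $P$ contains a high node at the start of the phase. Then it contains no low node, at that time or later. When the second call begins, either one of $a$ and $b$ has reached its target, or the reverse of $P$ is a route of that call.
\end{itemize}
Distances to the target never grow, so in both cases Lemma~\ref{lem:offer} gives~(ii).

By Lemma~\ref{lem:approach}, the loads after $i$ phases are $(c_i,g_i)$-smooth. We have $c_i\le1/4$, and we stop when $g_i\le2\Delta$. The time bound is the same as in the proof of Theorem~\ref{thm:frac}.
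\end{proof}

\paragraph{Stage 3: rounding.}

Let $y$ and $F$ be the loads and the cumulative amounts after Stages 1 and 2. Replace every $F(u,v)$ by $\lfloor F(u,v)\rfloor$. This gives the integral loads
\[
    z(v)=x(v)+\sum_u\lfloor F(u,v)\rfloor-\sum_u\lfloor F(v,u)\rfloor.
\]

\begin{lemma}\label{lem:round}
    The vector $z$ has values in $\{0,1,\dotsc,L\}$ and is $(1/4,4\Delta)$-smooth.
\end{lemma}

\begin{proof}
Rounding lowers each of the two sums by less than $\Delta$, so $|z(v)-y(v)|<\Delta$. Together with Lemma~\ref{lem:safe}, this gives the smoothness. It also gives $0\le z(v)\le L$ if $v$ is neither low nor high in $y$.

Let $v$ be low in $y$. Then $z(v)<2\Delta\le L$. All steps were safe, so $v$ has been low throughout, and $\inflow(v)\ge(\Delta+1)\outflow(v)$. If $\outflow(v)<1$, all outgoing amounts are rounded to zero. If $\outflow(v)\ge1$, then
\[
    \sum_u\lfloor F(u,v)\rfloor>\inflow(v)-\Delta\ge(\Delta+1)\outflow(v)-\Delta\ge\outflow(v)\ge\sum_u\lfloor F(v,u)\rfloor.
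\]
In both cases $z(v)\ge x(v)\ge0$. High nodes are symmetric.
\end{proof}

\paragraph{Stage 4: removing the remaining gap.}

The gap is now bounded independently of $L$. We can therefore afford exact maximal matchings, which we find with a proposal algorithm as in~\cite{HKP,FHS}.

\begin{lemma}\label{lem:finish}
    Let $\gamma\ge2$ be an integer known to the nodes, and let $z\colon V\to\{0,1,\dotsc,L\}$ be $(1/4,\gamma)$-smooth. Then discrete load balancing with input $z$ can be solved in $\Delta^{O(\gamma)}$ rounds.
\end{lemma}

\begin{proof}
Let $r=32\gamma$. We first describe a phase that uses integral transfers to turn a $(c,g)$-smooth vector $z\colon V\to\{0,\dotsc,L\}$ with $g\ge1$ into a $(c+2g/r,\,(g+1)/2)$-smooth one.

Compute a target $m$ by Lemma~\ref{lem:target} with $\sigma=0$, and let $M(v)\in\{0,\dotsc,L\}$ be an integer nearest to $m(v)$. Repeat the following step $\Delta^{r+1}$ times. Every node whose load is above $M$ chooses a node within distance $r$ whose load is below $M$, if there is one, and offers it all of its excess over $M$. Every recipient accepts as many tokens as it can without exceeding $M$. The tokens travel along shortest paths, and ties are broken by identifiers.

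After each step, either the proposer or its chosen recipient has reached $M$, and a node that has reached $M$ stays there. A ball of radius $r$ has fewer than $\Delta^{r+1}$ nodes. So in the resulting vector $z'$, no node above $M$ is within distance $r$ of a node below $M$.

Let $e=z'-m$. Each $z'(v)$ lies between $z(v)$ and $M(v)$, and $|M(v)-m(v)|\le1/2\le g/2$. Hence $z'$ has values in $\{0,\dotsc,L\}$ and $|e|\le g/2$. If $\dist(u,v)\le r$, then $e(u)\le1/2$ or $e(v)\ge-1/2$, so $e(u)-e(v)\le(g+1)/2$. Lemma~\ref{lem:target}(b) now gives the smoothness that we claimed.

Run $J=\lceil\log\gamma\rceil+2$ such phases. After $j$ phases the gap is $\gamma_j=1+(\gamma-1)2^{-j}$, so $\gamma_J\le5/4$. Since $\sum_{j<J}\gamma_j\le J+2\gamma\le4\gamma$, the slope grows by at most $8\gamma/r=1/4$ in total. The final vector is thus $(1/2,5/4)$-smooth. Adjacent loads are integers that differ by at most $7/4$, so they differ by at most $1$. The number of rounds is $O(Jr\Delta^{r+1})=\Delta^{O(\gamma)}$.
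\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:disc}]
If $L<4\Delta$, apply Lemma~\ref{lem:finish} to $x$ with $\gamma=L$. Otherwise run Stages 1--3, apply Lemma~\ref{lem:finish} to $z$ with $\gamma=4\Delta$, and add its flow to the rounded flow. In both cases $\gamma\le4\min\{L,\Delta\}$. Correctness and the running time follow from Lemmas \ref{lem:separate}--\ref{lem:finish}.
\end{proof}

\section{Conclusions}

Together with the bound $\Theta(L)$ for paths and cycles from~\cite{FHS}, our results settle the LOCAL complexity of locally optimal load balancing in the following cases:
\begin{itemize}[noitemsep]
    \item for fractional loads, it is $\Theta\bigl(L^2\log\Delta/\log(L\log\Delta)\bigr)$ for all $L\ge2$ and $\Delta\ge3$;
    \item for discrete loads, it is $\Theta(L)$ for $\Delta=2$ and $\Theta(L^2/\log L)$ for every fixed $\Delta\ge3$.
\end{itemize}
Thus, although no load needs to travel more than $L$ hops, the nodes have to look almost quadratically far to decide where it should go.

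We have not determined the dependence on $\Delta$ in the discrete case. Stages 1--3 take $O(\tau(L,\Delta))+\Delta^{O(1)}$ rounds and reduce the problem to $(1/4,4\Delta)$-smooth inputs, so any faster algorithm for these inputs would widen the range in which Theorem~\ref{thm:lower} is known to be tight. Our algorithms also use large messages, and we do not know whether the same bounds can be achieved in the CONGEST model.

\begin{thebibliography}{99}

\bibitem{ABS}
H.~Akbari, P.~Berenbrink, and T.~Sauerwald.
A simple approach for adapting continuous load balancing processes to a discrete setting.
In \emph{Proc.\ PODC}, 2012.

\bibitem{ABL}
S.~Assadi, A.~Bernstein, and Z.~Langley.
Improved bounds for distributed load balancing.
In \emph{Proc.\ DISC}, 2020. arXiv:2008.04148.

\bibitem{potential}
A.~Balliu et al.
Distributed algorithms for potential problems.
arXiv:2507.12038, 2025.

\bibitem{BCS}
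R.~Bar-Yehuda, K.~Censor-Hillel, and G.~Schwartzman.
A distributed $(2+\epsilon)$-approximation for vertex cover in $O(\log\Delta/\epsilon\log\log\Delta)$ rounds.
\emph{J.~ACM}, 64(3), 2017. arXiv:1602.03713.

\bibitem{BGW}
A.~Bernstein, A.~Gupta, and Z.~Wang.
Distributed load balancing on unrelated machines.
arXiv:2607.10075, 2026.

\bibitem{BKRSU}
S.~Brandt, B.~Keller, J.~Rybicki, J.~Suomela, and J.~Uitto.
Efficient load-balancing through distributed token dropping.
In \emph{Proc.\ SPAA}, 2021. arXiv:2005.07761.

\bibitem{CL}
C.~Coupette and C.~Lenzen.
A breezing proof of the KMW bound.
In \emph{Proc.\ SOSA}, 2021. arXiv:2002.06005.

\bibitem{FHS}
L.~Feuilloley, J.~Hirvonen, and J.~Suomela.
Locally optimal load balancing.
In \emph{Proc.\ DISC}, 2015. arXiv:1502.04511.

\bibitem{HKP}
M.~Ha\'n\'ckowiak, M.~Karo\'nski, and A.~Panconesi.
On the distributed complexity of computing maximal matchings.
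In \emph{Proc.\ SODA}, 1998.

\bibitem{KVY}
S.~Khuller, U.~Vishkin, and N.~Young.
A primal-dual parallel approximation technique applied to weighted set and vertex covers.
\emph{J.~Algorithms}, 17(2):280--289, 1994.

\bibitem{KMW}
F.~Kuhn, T.~Moscibroda, and R.~Wattenhofer.
Local computation: lower and upper bounds.
\emph{J.~ACM}, 63(2), 2016.

\bibitem{McShane}
E.~J. McShane.
Extension of range of functions.
\emph{Bull.\ Amer.\ Math.\ Soc.}, 40:837--842, 1934.

\end{thebibliography}

\end{document}
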